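# On the superlinear order of the untruncated adaptive Barzilai and Borwein method for two-dimensional quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Barzilai and Borwein (BB) stepsize of Liu, Liu and Dong minimizes a quadratic model built by one Broyden update with parameter $t$, and is then truncated to the interval between the two BB stepsizes. We ask what the truncation does to the order of convergence on strictly convex quadratics in two variables with distinct eigenvalues. With truncation, a nonterminating run whose first gradient is near an eigenvector has order $\sqrt2$. We show that without truncation this number is replaced by

$$\omega=2^{\pi/(4\pi-2\arctan\sqrt7)}=1.2393\ldots,$$

which depends neither on $t$ nor on the condition number $\kappa$. For every $t\ge0$ other than $(2\kappa+1)/(\kappa-1)$, a random start has exact order $\omega$ with probability tending to one as its gradient approaches an eigenvector. For $0\le t\le1$, apart from at most one $\kappa$ for each $t>1/2$, almost every start with R-order greater than one has exact order $\omega$. The constant comes from a piecewise linear recurrence whose two return maps commute.

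**Keywords** Barzilai and Borwein method · Approximately optimal stepsize · Broyden class · R-order · Strictly convex quadratic minimization

## 1 Introduction

Barzilai and Borwein [1] showed that a gradient method with a secant stepsize can converge R-superlinearly on quadratics in two variables. In any dimension their method converges on strictly convex quadratics [2], and it does so R-linearly [3].

The superlinear behaviour has been studied closely. Dai [4] refined the two-dimensional analysis, in which the logarithm of the ratio of the gradient components obeys a linear recurrence with roots $(1\pm i\sqrt7)/2$. Their modulus $\sqrt2$ is the order of the method. Dai, Huang and Liu [5] extended the analysis to all stepsizes between the two BB stepsizes. Dai and Fletcher [6] studied higher dimensions through a simplified model that keeps only the dominant components. Recently, Gu characterized root-superlinear convergence of the BB method in three dimensions for unequally spaced eigenvalues [7], and proved doubly exponential convergence of cyclic steepest descent from almost every start when the cycle is long enough [8]. Li, Jiang and Hong [9] found open sets of problems in every dimension $n\ge4$ on which the BB method is only linear.

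Liu, Liu and Dong [10] proposed to improve the scalar BB matrix by a Broyden update with parameter $t$ and to minimize the resulting model along the negative gradient. In their new adaptive BB (NABB) method this stepsize is truncated to the BB interval, a choice made on numerical grounds, and they asked how $t$ affects the method. Such model stepsizes are now called approximately optimal stepsizes [11]. Liu [12] recently considered an untruncated one, which is the case $t=1$ below, and stated its R-linear convergence. The analysis of [5] covers the truncated stepsize, but we know of no superlinear result for an untruncated one.

In this paper we find the superlinear order of the untruncated method in two dimensions. It is the number $\omega$ of the abstract, in two senses.

- For $t\ge0$ and $t\ne(2\kappa+1)/(\kappa-1)$, a random start whose gradient is within an angle $\eta$ of an eigenvector has exact order $\omega$ with probability $1-O(\eta^c)$ (Theorem 4.1).
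- For $0\le t\le1/2$ and every $\kappa>1$, and for $1/2<t\le1$ and all but at most one $\kappa$, almost every start has either exact order $\omega$ or no R-order greater than one (Theorem 5.1).

So the model stepsize, although it uses more information, has a lower order than the BB stepsize, and the truncation restores $\sqrt2$. We do not prove that almost every start converges superlinearly.

Logarithmic coordinates are taken from [1, 4], and the passage to a dominant-term model follows the idea of [6]. The new steps are to solve the resulting nonlinear model and to control the cancellations by which the true iteration departs from it.

Section 2 fixes the setting. Section 3 derives and solves the model. Sections 4 and 5 prove the two theorems, and Section 6 discusses what remains open.

## 2 Preliminaries

We consider

$$\min_{x\in R^2} f(x)=\frac12x^TAx-b^Tx, \tag{2.1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1<\lambda_2$. The gradient method is $x_{k+1}=x_k-\alpha_kg_k$, with $x_0$ and $\alpha_0>0$ given.

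**Notation.** We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\kappa=\lambda_2/\lambda_1$. The coordinates of $g_k$ in an orthonormal eigenbasis are $g_k^{(1)},g_k^{(2)}$. Positive constants $c,C$ may change from line to line and depend only on $A$ and $t$ unless stated otherwise. The symbol $\asymp$ means equality up to such factors. We put

$$a=\frac1{\kappa-1},\qquad \zeta=\frac{1+i\sqrt7}2=\sqrt2\,e^{i\theta},\qquad \theta=\arctan\sqrt7,\qquad \omega=2^{\pi/(4\pi-2\theta)}.$$

With $s=s_{k-1}$ and $y=y_{k-1}$, the BB stepsizes are $\alpha_k^{BB_1}=s^Ts/s^Ty$ and $\alpha_k^{BB_2}=s^Ty/y^Ty$. The Broyden update of $D_k=I/\alpha_k^{BB_1}$ is

$$B_k=D_k-\frac{D_kss^TD_k}{s^TD_ks}+\frac{yy^T}{s^Ty}+t\,ww^T,\qquad w=(s^TD_ks)^{1/2}\left(\frac y{s^Ty}-\frac{D_ks}{s^TD_ks}\right).$$

The value $t=0$ gives the BFGS formula and $t=1$ the DFP formula. The *untruncated method* uses

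$$\alpha_k=\frac{g_k^Tg_k}{g_k^TB_kg_k},\qquad k\ge1. \tag{2.2}$$

The NABB method [10] takes $t=0$ and projects (2.2) onto $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. No line search is used in this paper.

**Definition 2.1** A run has *exact order* $\beta>1$ if it does not terminate and $c\beta^k\le-\log\|g_k\|\le C\beta^k$ for all large $k$, with constants depending on the run. It has *R-order greater than one* if $\|g_k\|\le\exp(-\beta^k)$ for some $\beta>1$ and all large $k$.

Our question is which exact orders the untruncated method has. From now on we assume

$$t\ge0,\qquad t\ne\frac{2\kappa+1}{\kappa-1}. \tag{2.3}$$

The excluded value is larger than 2.

## 3 Derivation of the limiting recurrence and its properties

Define

$$r_k=\frac{g_k^{(2)}}{g_k^{(1)}},\qquad q_k=\frac{1/\alpha_k-\lambda_1}{\lambda_2-\lambda_1}.$$

A gradient step multiplies $g_k^{(1)}$ by $\alpha_k(\lambda_2-\lambda_1)q_k$ and $g_k^{(2)}$ by $\alpha_k(\lambda_2-\lambda_1)(q_k-1)$. Hence

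$$r_{k+1}=r_k\,\frac{q_k-1}{q_k}. \tag{3.1}$$

If a coordinate of $g_k$ vanishes, the method terminates within two further steps. Otherwise we call the run *infinite*. Let

$$W(p)=2p-1+(1+t)\frac{p(1-p)}{a+p},\qquad K(u)=\frac{W\big(u^2/(1+u^2)\big)}{1+u^2}.$$

**Lemma 3.1** *The stepsizes (2.2) lie in a compact subset of $(0,\infty)$. If $(u,v)=(r_k,r_{k+1})$, then*

$$q_{k+1}=\frac{v^2+K(u)(u-v)^2}{1+v^2}. \tag{3.2}$$

*Proof* Use an orthonormal basis $(e,e^\perp)$ with $e=g_k/\|g_k\|$, and put $\mu=e^TAe$, $\sigma=e^TAe^\perp$. In this basis

$$A=\begin{pmatrix}\mu&\sigma\\ \sigma&\lambda_1+\lambda_2-\mu\end{pmatrix},\qquad B_{k+1}=\begin{pmatrix}\mu&\sigma\\ \sigma&\mu+(1+t)\sigma^2/\mu\end{pmatrix}. \tag{3.3}$$

The trace of $B_{k+1}$ is positive and bounded, and its determinant is $\mu^2+t\sigma^2\ge\lambda_1^2$. This proves the first claim.

With $p=u^2/(1+u^2)$ we have $\mu=(\lambda_2-\lambda_1)(a+p)$ and $\sigma^2=(\lambda_2-\lambda_1)^2p(1-p)$. Thus $B_{k+1}-A=(\lambda_2-\lambda_1)W(p)\,e^\perp(e^\perp)^T$. The squared cosine of the angle between $g_{k+1}$ and $e^\perp$ is $(u-v)^2/((1+u^2)(1+v^2))$, and (3.2) follows. □

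The BFGS update of $I/\alpha_{k+1}^{BB_2}$, used in [12], is the matrix (3.3) with $t=1$. Our results therefore include that method.

Write $W$ for $W(u^2/(1+u^2))$ and set

$$P=(1+u^2+W)v^2-2Wuv+Wu^2,\qquad Q=1+u^2-W(u-v)^2.$$

Then $P+Q=(1+u^2)(1+v^2)$ and $q_{k+1}=P/(P+Q)$. By (3.1), the state $z_k=(r_k,r_{k+1})$ satisfies

$$z_{k+1}=\Phi(z_k),\qquad \Phi(u,v)=(v,\,-vQ/P).$$

We use the coordinates $\ell(u,v)=(X,Y)=(\log|u|,\log|v|)$, the size $N=\|\ell\|_\infty$, and the measure $d\nu=du\,dv/|uv|$. Differentiating (3.2) shows that the absolute Jacobian of $\Phi$ with respect to $\nu$ is

$$J=\frac{|u|\,|EF|\,(1+u^2)^2(1+v^2)}{|PQ|},\qquad E=u-v,\quad F=2K(u)+K'(u)(u-v). \tag{3.4}$$

For fixed $v$, the right side of (3.2) is a nonconstant rational function of $u$ of bounded degree. So $\Phi$ is at most $n_0$-to-one for some constant $n_0$. Since $J>0$ almost everywhere, preimages of null sets are null. In particular, almost every run is infinite.

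**Symmetry.** Exchanging the two coordinates of the gradient replaces $r_k$ by $1/r_k$, $q_k$ by $1-q_k$ and $\ell$ by $-\ell$. It replaces $W_+=W$ by $W_-(p)=-W(1-p)$ and preserves the formulas for $\Phi$ and $J$. Both functions satisfy $W_\pm(0)=-1$. The numbers $\gamma_\pm=1+W_\pm'(0)$ are

$$\gamma_+=3+\frac{1+t}a,\qquad \gamma_-=3-\frac{1+t}{1+a},$$

and both are nonzero by (2.3). We may therefore assume $|u|\le1$, provided that we allow both signs. As $u\to0$, with $\gamma=\gamma_\pm$,

$$P\approx\gamma u^2v^2+2uv-u^2,\qquad Q\approx1-2uv+v^2,\qquad F\approx-2-2\gamma uv. \tag{3.5}$$

Here $\approx$ means that the coefficient of each power of $v$ is correct up to a factor $1+O(u^2)$.

Keeping only the largest terms in (3.5) leads to the map

$$T(X,Y)=\big(Y,\;Y-X-\operatorname{sgn}(X)\min\{|X|,|Y|\}\big). \tag{3.6}$$

It is Lipschitz continuous, odd and positively homogeneous. The corresponding map for the BB method is $T_0(X,Y)=(Y,Y-2X)$, and the two agree when $|Y|\ge|X|$. Let $\mathcal L$ be the union of the four lines $X=0$, $Y=0$ and $Y=\pm X$.

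**Lemma 3.2**

(i) *There is a Lipschitz continuous, positively homogeneous function $V$ such that $V(\ell)\asymp\|\ell\|_\infty$ and $V(T\ell)=\omega V(\ell)$.*

(ii) *For every $j\ge1$, the image under $T^j$ of the line $Y=-X$ is a line not contained in $\mathcal L$.*

(iii) *For every $G\ge5$ there is $c_G>0$ such that, for every $\ell\neq0$, at most four of the points $T^j\ell$, $0\le j<G$, are at distance less than $c_GV(\ell)$ from $\mathcal L$.*

*Proof* The map $T$ acts on the slope $\tau=Y/X$ by

$$\tau\mapsto1-2/\tau\ \ (|\tau|\ge1),\qquad \tau\mapsto-1/\tau\ \ (0\le\tau\le1),\qquad \tau\mapsto2-1/\tau\ \ (-1\le\tau\le0).$$

Consider the sector $\Sigma=\{X>0,\ |Y|\le X\}$. Direct computation gives

$$-T^2(X,Y)=(X-2Y,\,X)\ \ \text{if }Y\le0,\qquad -T^3(X,Y)=(X+2Y,\,2Y-X)\ \ \text{if }Y\ge0,$$

and both images lie in $\Sigma$.

The matrices of these two maps add up to $2I$, so one complex coordinate diagonalizes both. Put $Z=X-\bar\zeta Y$. Since $\zeta+\bar\zeta=1$ and $\zeta\bar\zeta=2$, the first map multiplies $Z$ by $\zeta$, and the second multiplies it by $2-\zeta=-\zeta^2$. On $\Sigma$ the argument $\psi=\arg Z$ ranges over $[2\theta-\pi,\theta]$ and has the sign of $Y$. The two maps thus act as

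$$(|Z|,\psi)\mapsto(\sqrt2|Z|,\ \psi+\theta),\qquad (|Z|,\psi)\mapsto(2|Z|,\ \psi+2\theta-\pi). \tag{3.7}$$

By the definition of $\omega$, we have $(2\pi-\theta)\log\omega=\frac\pi2\log2$. This is exactly the condition for the equations

$$\tfrac12\log2+\chi\theta=2\log\omega,\qquad \log2+\chi(2\theta-\pi)=3\log\omega$$

to have a common solution $\chi$. Define $V=|Z|e^{\chi\psi}$ on $\Sigma$, and $V(-\ell)=V(\ell)$. By (3.7),

$$V(T^2\ell)=\omega^2V(\ell)\ \ (-1\le\tau\le0),\qquad V(T^3\ell)=\omega^3V(\ell)\ \ (0\le\tau\le1). \tag{3.8}$$

In particular, $V(1,1)=\omega^2$ and $V(1,-1)=\omega^3$.

Extend $V$ by $V(\ell)=\omega^{-1}V(T\ell)$ for $\tau\in[1,\infty]$, by $V(\ell)=\omega^{-2}V(T^2\ell)$ for $\tau\in[-\infty,-1]$, and by $V(0)=0$. The right sides involve only slopes in $[-1,1]$. The definitions agree at $\tau=1$ and $\tau=\infty$ because $V(1,-1)=\omega V(1,1)$, and at $\tau=-1$ by (3.8). So $V$ is continuous, homogeneous, positive away from the origin, and smooth on finitely many closed sectors away from the origin. Hence it is Lipschitz continuous and comparable to the norm. The identity $V\circ T=\omega V$ holds for $|\tau|\ge1$ by construction, and for $|\tau|\le1$ by (3.8). This proves (i).

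Both maps in (3.7) add $\theta$ to $\psi$ modulo $\pi-\theta$. The ratio $\theta/\pi$ is irrational, because $2\cos2\theta=-3/2$ is not an algebraic integer. Since every orbit of lines meets $\Sigma$, no line is periodic under $T$. The slopes of $\mathcal L$ form the chain $0\mapsto\infty\mapsto1\mapsto-1$, and (ii) follows.

Finally, an orbit visits each line at most once. The fifth smallest of the distances in (iii) is therefore a positive continuous function on the compact set $\{V=1\}$. This proves (iii). □

As an illustration, $T^{21}(1,1)=(91,93)$, while $\omega^{21}=90.6\ldots$.

The true map can be far from $T$, because terms in $P$ or $Q$ can cancel. It can also contract area strongly, because $F$ can vanish. We measure these two effects by

$$d(z)=\|\ell(\Phi z)-T\ell(z)\|_\infty,\qquad h(z)=\log^+(1/J(z)).$$

Both are invariant under the symmetry.

**Lemma 3.3**

(i) *There are constants $R_0,C_0$ such that $d+h\le C_0$ whenever $\ell$ is at distance at least $R_0$ from $\mathcal L$.*

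(ii) *For $R\ge1$ and $L\ge0$, we have $\nu\{N\le R,\ d+h\ge L\}\le CR^2e^{-cL}$.*

(iii) *$N(\Phi z)\ge N(z)-C$.*

*Proof* Assume $|u|\le1$ and put

$$\rho_P=\frac{|P|}{u^2+|uv|+u^2v^2},\qquad \rho_Q=\frac{|Q|}{1+v^2},\qquad \rho_E=\frac{|E|}{|u|+|v|},\qquad \rho_F=\frac{|F|}{1+|uv|}.$$

All four ratios are bounded above. For $X\le0$, the second component of $T(X,Y)$ equals

$$T_2=Y+2\max\{Y,0\}-\max\{2X,\ X+Y,\ 2X+2Y\}.$$

Also, $|u|(|u|+|v|)(1+|uv|)$ is comparable to the denominator of $\rho_P$. With (3.4), this gives

$$\log|vQ/P|=T_2+\log\frac{\rho_Q}{\rho_P}+O(1),\qquad J\asymp\frac{\rho_E\rho_F}{\rho_P\rho_Q}. \tag{3.9}$$

Hence $d+h\le C+4\log^+(1/\rho)$, where $\rho$ is the smallest of the four ratios.

(i) Far from $\mathcal L$, the number $|u|$ is small, and each of $|v|$, $|v/u|$, $|uv|$ is either very small or very large. By (3.5), one term then dominates in each of $P,Q,E,F$. So $\rho\ge c$.

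(ii) Let $\epsilon(u)$ be the smallest absolute value of the functions

$$1,\qquad W,\qquad (1+u^2+W)/u^2,\qquad 1+u^2-Wu^2,\qquad 2K+uK',\qquad K'/u.$$

These are rational in $u$ and nonzero at $u=0$. For small $\delta$, the set $\{|u|\le1:\epsilon(u)\le\delta\}$ therefore has $du/|u|$-measure at most $C\delta^c$.

Fix $u$ outside this set. Each of $P,Q,E,F$ is a polynomial in $v$ of degree at most two, say $\sum c_jv^j=c_*\prod(v-v_j)$ with complex roots $v_j$. The denominator of the corresponding ratio is at most

$$\delta^{-1}\sum|c_j||v|^j\le\delta^{-1}|c_*|\prod(|v|+|v_j|).$$

If the ratio is at most $\delta^2$, then $|v-v_j|\le\delta^{1/2}(|v|+|v_j|)$ for some $j$. This confines $\log|v|$ to intervals of total length $O(\delta^{1/2})$. Thus $\nu\{N\le R,\ \rho\le\delta^2\}\le CR\delta^c$, which proves (ii) for large $L$. For bounded $L$ the claim is trivial.

(iii) The claim is clear if $|Y|\ge|X|$ or if $|X|$ is bounded. Otherwise $u$ is small, so $W\le-1/2$ and $\rho_Q\ge c$. Moreover, $T_2\ge|X|$ when $|Y|\le-X$. By (3.9), $\log|vQ/P|\ge|X|-C$. □

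A subscript $k$ on $\ell,N,V,d,h$ will denote the value at $z_k$. We write $\xi_k=\log|r_k|$, so that $\ell_k=(\xi_k,\xi_{k+1})$. The next lemma returns from these quantities to the gradient norm.

**Lemma 3.4** *Consider an infinite run of a gradient method whose stepsizes lie in a compact subset of $(0,\infty)$. Then*

$$-\log\|g_k\|\le\sum_{j<k}N_j+O(k).$$

*Suppose in addition that $\beta>1$, that $\beta^{-k}N_k$ is eventually bounded above and away from zero, and that $\ell_{k+1}=S\ell_k+o(\beta^k)$, where $S=T$ or $S=T_0$. Then the run has exact order $\beta$.*

*Proof* In this proof the constants may depend on the run. We have $\|g_k\|^2\asymp|g_k^{(1)}g_k^{(2)}|e^{|\xi_k|}$. Since $\max\{|q_k|,|q_k-1|\}\asymp1$, formula (3.1) gives $|q_k(q_k-1)|\asymp e^{-|\xi_{k+1}-\xi_k|}$. Therefore

$$\log\|g_k\|-\log\|g_{k+1}\|=\Delta(\ell_k)+O(1),\qquad \Delta(X,Y)=\tfrac12\big(|Y-X|+|X|-|Y|\big).$$

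As $0\le\Delta\le|X|$, the upper bounds follow.

For $\ell\ne0$, the function $\Delta$ vanishes only when $\tau\in[1,\infty]$. Such a slope leaves $[1,\infty]$ in at most two applications of $S$. By homogeneity and compactness,

$$\Delta(\ell)+\Delta(S\ell)+\Delta(S^2\ell)\ge c\|\ell\|_\infty.$$

Thus $\Delta(\ell_k)+\Delta(\ell_{k+1})+\Delta(\ell_{k+2})\ge c\beta^k$ for large $k$, which gives the lower bound. □

## 4 The exact order for starting gradients near an eigenvector

We first show that, for most starts, a deep cancellation can occur only after a comparable amount of area contraction. For $\Lambda\ge1$ put

$$H_k=\sum_{j<k}h_j,\qquad M_k=\Lambda+\log(1+N_0)+k+H_k.$$

**Lemma 4.1** *There is a constant $C_1$ with the following property. For every $\Lambda\ge1$ and all $z_0$ outside a set of $\nu$-measure at most $Ce^{-\Lambda}$, the run is infinite and*

$$d_k+h_k\le C_1M_k\qquad\text{for all }k\ge0. \tag{4.1}$$

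*Proof* For integers $k,i,j\ge0$, let $S_{kij}$ be the set of starts of infinite runs for which

$$i\le H_k<i+1,\qquad j\le\log(1+N_k)<j+1,\qquad d_k+h_k>C'(\Lambda+k+i+j).$$

On this set the Jacobian of $\Phi^k$ is at least $e^{-i-1}$, and $\Phi^k$ is at most $n_0^k$-to-one. The area formula and Lemma 3.3(ii) give

$$\nu(S_{kij})\le Cn_0^k\,e^{i+2j}\,e^{-cC'(\Lambda+k+i+j)}.$$

Choose $C'$ with $cC'\ge3+\log n_0$. The sum over $k,i,j$ is then at most $Ce^{-\Lambda}$. Outside the union of these sets, almost every start satisfies

$$d_k+h_k\le C'\big(\Lambda+k+H_k+\log(1+N_k)\big)\qquad\text{for all }k. \tag{4.2}$$

Put $U_k=\Lambda+k+H_k+N_k$. Since $N_{k+1}\le3N_k+d_k$, inequality (4.2) gives $U_{k+1}\le(C'+4)U_k$. Hence

$$\log(1+N_k)\le\log(\Lambda+N_0)+k\log(C'+4)\le CM_k.$$

Substituting this in (4.2) proves (4.1). □

Under (4.1), with $C_2=C_1+2$, we have

$$M_{k+1}=M_k+1+h_k\le C_2M_k. \tag{4.3}$$

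This growth could outrun $\omega^k$ if it occurred at every step. Lemma 3.2(iii) prevents that once the run is close to the model.

**Lemma 4.2** *There are constants $\Lambda_*\ge1$ and $\varepsilon_*>0$ such that the following holds. If an infinite run satisfies (4.1) with $\Lambda\ge\Lambda_*$, and $M_k\le\varepsilon_*V_k$ for some $k$, then the run has exact order $\omega$.*

*Proof* Choose $\Lambda_*$ with $1+C_0\le(\omega^{1/2}-1)\Lambda_*$. By Lemma 3.3(i),

$$M_{j+1}\le\omega^{1/2}M_j\qquad\text{if }\operatorname{dist}(\ell_j,\mathcal L)\ge R_0. \tag{4.4}$$

Fix $G\ge5$ with $C_2^4\omega^{G/2}\le\omega^G/4$.

Suppose $M_k\le\varepsilon_*V_k$. By (4.1), (4.3) and the Lipschitz continuity of $T$, there is a constant $C_G$ such that

$$\|\ell_{k+j}-T^j\ell_k\|_\infty\le C_GM_k,\qquad 0\le j\le G.$$

Take $\varepsilon_*$ so small that $c_G/\varepsilon_*-C_G\ge R_0$. Since $M_k\ge1$, Lemma 3.2(iii) shows that (4.4) applies to all but at most four of the steps $k,\ldots,k+G-1$. Using (4.3) for those steps, we get

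$$M_{k+G}\le C_2^4\omega^{G/2}M_k\le\tfrac14\omega^GM_k.$$

After decreasing $\varepsilon_*$ once more, Lemma 3.2(i) gives $V_{k+j}\ge\frac12\omega^jV_k$ for $0\le j\le G$.

Thus $M_{k+G}/V_{k+G}\le\frac12M_k/V_k$, and the argument can be repeated. Within each block the ratio grows by at most a constant factor, so $\sum_{j\ge k}M_j/V_j<\infty$. Because $|V_{j+1}-\omega V_j|\le CM_j$, the sequence $\omega^{-j}V_j$ converges to a positive limit. Moreover, $d_j\le C_1M_j=o(\omega^j)$. Lemma 3.4 now applies with $S=T$. □

**Theorem 4.1** *Assume (2.3), and fix $\bar\alpha>0$ and an eigenvector of $A$. Let the angle from this eigenvector to $g_0\neq0$ be uniformly distributed in $(-\eta,\eta)$, where $0<\eta\le\pi/4$. Let $\alpha_0$ be independent of the angle and uniformly distributed in $(0,\bar\alpha]$. Then the untruncated method has exact order*

$$\omega=2^{\pi/(4\pi-2\arctan\sqrt7)}$$

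*with probability at least $1-C\eta^c$. The constants depend only on $A$, $t$ and $\bar\alpha$.*

*Proof* We may assume that $\eta$ is small. Every start considered has $N_0\ge R:=\log\cot\eta$. Take $\Lambda=c_1R$, where $c_1>0$ is a small constant. Since $V_0\asymp N_0$, for large $R$ we have $\Lambda\ge\Lambda_*$ and

$$M_0=c_1R+\log(1+N_0)\le\varepsilon_*V_0.$$

By Lemmas 4.1 and 4.2, the starts that do not have exact order $\omega$ have $\nu$-measure at most $Ce^{-c_1R}\le C\eta^{c_1}$.

Let $\phi$ denote the angle. From $r_1=r_0(1-\alpha_0\lambda_2)/(1-\alpha_0\lambda_1)$ we obtain

$$d\nu=\frac{(\lambda_2-\lambda_1)\,d\phi\,d\alpha_0}{|\sin\phi\cos\phi|\,|1-\alpha_0\lambda_1|\,|1-\alpha_0\lambda_2|}. \tag{4.5}$$

So $d\phi\,d\alpha_0\le C\eta\,d\nu$ on the sample space, whose area is $2\eta\bar\alpha$. The result follows. □

For comparison we record the order of the truncated method. The argument is that of [4, 5], combined with Lemma 3.4.

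**Proposition 4.1** *Let $\alpha_k\in[\alpha_k^{BB_2},\alpha_k^{BB_1}]$ for all $k\ge1$. If $2\log\kappa\le|\xi_0|<\infty$ and $\alpha_0\notin\{1/\lambda_1,1/\lambda_2\}$, then the run has exact order $\sqrt2$.*

*Proof* The condition on the stepsize means that $r_k^2\le q_{k+1}/(1-q_{k+1})\le\kappa r_k^2$. So the run is infinite, and

$$\xi_{k+2}=\xi_{k+1}-2\xi_k-\delta_k,\qquad 0\le\delta_k\le\log\kappa.$$

The numbers $\Theta_k=\xi_{k+1}-\bar\zeta\xi_k$ satisfy $\Theta_{k+1}=\zeta\Theta_k-\delta_k$. Since

$$|\Theta_0|\ge\tfrac{\sqrt7}2|\xi_0|>\frac{\log\kappa}{\sqrt2-1},$$

the sequence $\zeta^{-k}\Theta_k$ has a nonzero limit. Apply Lemma 3.4 with $S=T_0$. □

A run of exact order $\beta$ reaches $\|g_k\|\le\varepsilon$ in $\log\log(1/\varepsilon)/\log\beta+O(1)$ iterations. This gives the cost of omitting the truncation.

**Corollary 4.1** *In the setting of Theorem 4.1, the following holds with probability at least $1-C\eta^c$. As $\varepsilon\to0$, the ratio of the numbers of iterations needed by the untruncated method and by the NABB method tends to*

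$$\frac{\log\sqrt2}{\log\omega}=2-\frac{\arctan\sqrt7}\pi=1.615\ldots.$$

## 5 The exact order for general starting points

We now drop the assumption that $g_0$ is near an eigenvector, and take $0\le t\le1$. The function $W$ is concave, and $W'(1)=2-(1+t)/(1+a)>0$. Hence both $W_+$ and $W_-$ increase from $-1$ to $1$ on $[0,1]$ with positive derivative. It follows that $(1-p)W(p)$ is strictly concave. Let $m\in(0,1)$ be its maximum on $[0,1]$. We impose the condition

$$(t-a)(1+m)^2\ne2(1+a). \tag{5.1}$$

This condition holds whenever $t\le1/2$, since the left side is then less than 2. For fixed $t$, the number $m$ decreases with $a$, so $(t-a)(1+m)^2/(1+a)$ is strictly decreasing on $0<a<t$. Thus, for each $t\in(1/2,1]$, condition (5.1) fails for at most one $\kappa$.

The next lemma shows that strong area contractions are rare, even if the run is not known to follow the model.

**Lemma 5.1** *Assume $0\le t\le1$ and (5.1). For every infinite run with $N_k\to\infty$, the set $\mathcal I=\{k\ge1:h_k>k\}$ has density zero.*

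*Proof* Let $k\to\infty$ through any sequence in $\mathcal I$. We claim that, along a subsequence and for $i=0$ or $i=2$,

$$\xi_{k+i}+\xi_{k+i+1}\ \text{ and }\ d_{k+i}\ \text{ are bounded.} \tag{5.2}$$

Suppose first that this is true. Then $\ell_{k+i}$ stays within a bounded distance of the line $Y=-X$, and $\ell_{k+i+1}$ stays within a bounded distance of its image under $T$. That image is not in $\mathcal L$, by Lemma 3.2(ii), and $N_{k+i+1}\to\infty$. So the distance from $\ell_{k+i+1}$ to $\mathcal L$ tends to infinity, and Lemma 3.3(i) gives $d_{k+i+1}+h_{k+i+1}\le C_0$. By induction the same holds at $k+i+j$ for each fixed $j\ge1$.

Consequently, for each $j\ge3$ there are only finitely many $k$ such that both $k$ and $k+j$ belong to $\mathcal I$. For any $G$, every sufficiently late block of $G$ consecutive integers then contains at most three elements of $\mathcal I$. So $\mathcal I$ has density zero.

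It remains to prove (5.2). Write $(u,v)=z_k$ and pass to a subsequence on which one of two cases holds.

*Case 1: $|\xi_k|\to\infty$.* By symmetry we may assume $u\to0$. From (3.1) and Lemma 3.1,

$$\rho_E=\frac1{|q_k|+|q_k-1|}\ge c.$$

Since $J\to0$, formula (3.9) forces $\rho_F\to0$. By (3.5), this means $uv\to-1/\gamma$. Then $P\to-1/\gamma$ and $Q/v^2\to1$, so (5.2) holds with $i=0$.

*Case 2: $\xi_k$ is bounded.* Then $|\xi_{k+1}|\to\infty$. By symmetry we may assume $v\to0$ and $u\to u_*\ne0$, with $W$ standing for $W_+$ or $W_-$. The quantities $P$ and $Q$ are bounded, so $J\to0$ and (3.4) imply

$$2K(u_*)+u_*K'(u_*)=0.$$

As $u^2K(u)=pW(p)$ for $p=u^2/(1+u^2)$, the corresponding $p_*\in(0,1)$ is a critical point of $pW(p)$. Hence $W(p_*)=-p_*W'(p_*)<0$. By (3.2),

$$q_{k+1}\to-m_*,\qquad m_*=-p_*W(p_*)\in(0,1).$$

Therefore $r_{k+2}/r_{k+1}\to\varrho=1+1/m_*$, and $r_{k+2}\to0$.

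At the state $z_{k+1}$, formula (3.5) gives $P/r_{k+1}^2\to2\varrho-1$ and $Q\to1$. Thus

$$r_{k+2}r_{k+3}\to w_*=-\frac{\varrho^2}{2\varrho-1}=-\frac{(1+m_*)^2}{(1+m_*)^2-1}.$$

At the state $z_{k+2}$, the same formula gives $P\to w_*(2+\gamma w_*)$ and $Q/r_{k+3}^2\to1$. So (5.2) holds with $i=2$ unless $2+\gamma w_*=0$, that is, unless

$$(2-\gamma)(1+m_*)^2=2. \tag{5.3}$$

For $W_+$ this is impossible, because $\gamma_+>3$. For $W_-$ we have $2-\gamma_-=(t-a)/(1+a)$. In that case $m_*$ is a critical value of the strictly concave function $(1-p)W_+(p)$, so $m_*=m$. Then (5.3) contradicts (5.1). □

**Theorem 5.1** *Let $0\le t\le1$ and assume (5.1), which is automatic for $t\le1/2$. For almost every $(x_0,\alpha_0)\in R^2\times(0,\infty)$, if the untruncated method has R-order greater than one, then it has exact order $\omega$. The same holds for almost every $x_0$ when $\alpha_0=1/\|g_0\|_\infty$, the initial stepsize used in [10] for general problems.*

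*Proof* By Lemma 4.1, $\nu$-almost every $z_0$ gives an infinite run that satisfies (4.1) for some $\Lambda\ge\Lambda_*$. Take such a run, and suppose that $\|g_k\|\le\exp(-\beta^k)$ for some $\beta>1$ and all large $k$.

By Lemma 3.4, $\max_{j<k}N_j\ge\beta^k/(2k)$ for large $k$. Lemma 3.3(iii) then gives

$$N_k\ge\frac{\beta^k}{2k}-Ck. \tag{5.4}$$

In particular $N_k\to\infty$, so $\mathcal I$ has density zero.

For $k\in\mathcal I$ we have $M_{k+1}\le C_2M_k$. For every other $k\ge1$ we have $M_{k+1}\le M_k+1+k$. Hence

$$M_k\le C_2^{\,o(k)}(M_1+k^2)=e^{o(k)}.$$

Together with (5.4), this shows that $M_k/V_k\to0$. By Lemma 4.2, the run has exact order $\omega$.

By (4.5), a $\nu$-null set of states corresponds to a Lebesgue null set of pairs $(\phi,\alpha_0)$, and hence of pairs $(x_0,\alpha_0)$. If $\alpha_0=1/\|g_0\|_\infty$, then on each ray $\alpha_0$ is a constant multiple of $1/\|g_0\|$. The last statement follows from Fubini's theorem. □

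**Remark 5.1** Some starts have no R-order greater than one. By the intermediate value theorem, there is $p\in(0,1)$ with $p+4p(1-p)W(p)=1/2$. Take $r_0^2=p/(1-p)$ and $\alpha_0=2/(\lambda_1+\lambda_2)$. Then (3.1) and (3.2) give $q_k=1/2$ for all $k$, and every step multiplies $\|g_k\|$ by exactly $(\kappa-1)/(\kappa+1)$.

**Remark 5.2** The exponent $\log_2\omega$ is transcendental. Indeed, $e^{i\theta}=(-1)^{\theta/\pi}$ is algebraic and $\theta/\pi$ is irrational, so $\theta/\pi$ is transcendental by the Gelfond–Schneider theorem.

## 6 Conclusion and discussion

On two-dimensional quadratics, and in the sense of Theorems 4.1 and 5.1, the untruncated adaptive BB stepsize has order $\omega=1.2393\ldots$ rather than $\sqrt2$. The source of the loss can be read from (3.5). When $r_k$ and $r_{k+1}$ are both small, the long BB stepsize estimates $\lambda_1$ with normalized error about $r_k^2$. The model stepsize has error about $2r_kr_{k+1}-r_k^2$, which is much larger when $|r_{k+1}|\gg|r_k|$. Truncation removes this excess, and so the numerical preference for it in [10] has a theoretical explanation in the plane.

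Near an eigenvector, the parameter $t$ enters the leading terms only through $\gamma_\pm$. As far as the two-dimensional order is concerned, all values satisfying (2.3) are therefore equivalent.

Three questions remain open. We do not know whether the starts with no R-order greater than one form a null set. We do not know whether (5.1) is needed in Theorem 5.1. Finally, at $t=(2\kappa+1)/(\kappa-1)$ the coefficient $\gamma_-$ vanishes and the model (3.6) changes, and we have not determined the order in that case.
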